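# A Sharp Integral Criterion for Log-Loss Learning of Testable Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks what goodness-of-fit tests for a class of distributions imply about learning that class. In several standard models, learning to accuracy $\varepsilon$ takes about $\varepsilon^2$ times the square of the sample size needed for testing. We consider arbitrary convex classes of densities, with no bound on likelihood ratios. We show that for these no such bound holds at a single accuracy, and we find the law that replaces it. If $s$ observations suffice for testing at squared Hellinger radius $\psi(s)$, and $\Psi(m)=\int_m^\infty\psi(s)\,ds/s$, then $O(m^2\Psi(m))$ observations suffice for learning with Kullback–Leibler risk $O(\Psi(m))$. We prove matching lower bounds. In particular, a testing rate guarantees log-loss learnability exactly when this integral converges. For polynomial rates the quadratic law follows, without logarithmic factors.

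## I. Introduction

*Learning* an unknown distribution and *testing* a candidate for it are two basic tasks of statistical learning theory. Testing is usually cheaper [1]. On $k$ letters, for example, it takes order $\sqrt k$ observations [2], while learning takes order $k$. Gerber and Polyanskiy [3] observed that in several quite different models the two sample complexities satisfy
$$n_{\rm est}(\varepsilon)\,\asymp\,\varepsilon^2\,n_{\rm gof}(\varepsilon)^2,\tag{1}$$
and suggested that this may reflect a universal relation. Jia and Polyanskiy [4] showed that "$\gtrsim$" can fail. They proved "$\lesssim$", up to logarithms, for Gaussian means in an orthosymmetric convex set. For general convex classes of densities we know only of qualitative results. If such a class is bounded in $L^p$, $p>1$, uniformly consistent testing amounts to relative compactness [5].

Many convex classes, such as nonparametric mixtures and smooth densities that may vanish, have *unbounded likelihood ratios*. This is also the main obstacle to learning under the *logarithmic loss*, whose excess risk is the Kullback–Leibler (KL) divergence. Sharp KL rates are usually obtained by comparing KL with the squared Hellinger distance uniformly over the class, either by assumption [6] or by a model-specific argument [7]. Mixtures of a finite dictionary were recently treated without such a comparison [8].

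In this paper we settle the direction "$\lesssim$" of (1) for *arbitrary convex classes of densities*. At a single accuracy it is *false*: a class can be testable with $O(\varepsilon^{-4})$ observations and still be arbitrarily hard to learn. The correct law involves an *integral* of the testing rate over all larger sample sizes. It bounds the KL risk, it is *sharp* up to universal constants, and for polynomial Hellinger rates it restores (1) as an upper bound. The same method shows that for convex classes every polynomial Hellinger learning rate is also a KL rate.

Our proofs use the averaging argument behind the pinning lemma [9], [10], and a bound on the Jensen–Shannon divergence [11]. The new ingredient is to test *averages of many independent posterior draws*. This controls the tails of the likelihood ratio, so that they need not be controlled by assumption.

## II. Preliminaries

### A. Density Estimation

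Let $\mu$ be a $\sigma$-finite measure on a countably generated measurable space. A *model* $\mathcal P$ is a nonempty set of probability densities w.r.t. $\mu$. It is *convex* if it is closed under finite mixtures. We write $H^2(p,q)\doteq\int(\sqrt p-\sqrt q)^2d\mu$ and recall that
$$H^2(p,q)\le\|p-q\|_1\le 2H(p,q),\qquad H^2(p,q)\le \mathrm{KL}(p\|q)\le\chi^2(p\|q).$$
Throughout, $\ell(p,q)$ denotes either $H^2(p,q)$ or $\|p-q\|_1$. In both cases $H^2\le\ell\le2$.

An *estimator* maps $n$ i.i.d. observations measurably to a density $\hat p$, which need not belong to $\mathcal P$. The *minimax KL risk* is
$$\mathcal K(n)\,\doteq\,\inf_{\hat p}\,\sup_{p\in\mathcal P}\,\mathbb E_p\,\mathrm{KL}(p\|\hat p).$$
Replacing KL by $\ell$ or by $H^2$ defines $\mathcal L(n)$ and $\mathcal H(n)$, respectively.

### B. Testing Rates

A radius $u$ is *testable* with $s$ observations if, for every candidate $q\in\mathcal P$, some possibly randomized test rejects with probability at most $1/3$ under $q$, and at least $2/3$ under each $p\in\mathcal P$ with $\ell(p,q)>u$. For $s=0$ this means that no such $p$ exists.

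We call $\psi:(0,\infty)\to(0,\infty)$ a *rate function* if $\psi(s)$ is nonincreasing and $s\,\psi(s)$ is nondecreasing. Such functions are continuous. The model is *testable at rate* $\psi$ if $\psi(s)$ is testable with $\lfloor s\rfloor$ observations for all $s>0$.

The second monotonicity condition only rules out decay faster than the parametric rate $1/s$. Any positive, bounded, nonincreasing profile $\tau$ of testable radii is dominated by the rate function $m\mapsto\sup_{s\le m}s\,\tau(s)/m$.

The central quantity of the paper is
$$\Psi(m)\,\doteq\,\int_m^\infty\frac{\psi(s)}{s}\,ds .$$
For $\lambda\ge1$ we have
$$\psi(m/\lambda)\le\lambda\,\psi(m),\qquad\Psi(m/\lambda)\le\lambda\,\Psi(m),\qquad\psi(m)\le\Psi(m).\tag{2}$$
The second inequality follows from the first by a change of variables. The third follows from $\psi(s)\ge m\psi(m)/s$ for $s\ge m$. Comparing a sum with an integral also gives
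$$\sum_{j\ge0}\psi(2^{j/2}m)\,\le\,\psi(m)+\frac{2}{\log 2}\,\Psi(m)\,\le\,4\,\Psi(m).\tag{3}$$

### C. Reduction to Finite Priors

By a *prior* we always mean a finitely supported distribution on $\mathcal P$. We need the following version of the minimax theorem.

**Lemma 1.** *$\mathcal K(n)$ is at most the supremum over priors of the Bayes KL risk. $\mathcal L(n)$ is at most four times the supremum over priors of the Bayes $\ell$-risk.*

*Proof.* Fix $b$ larger than the supremum in question, and an $L^1$-dense sequence $p_1,p_2,\dots$ in $\mathcal P$. The losses are convex in the estimate. Hence the minimax theorem for finite parameter sets gives, for each $J$, an estimator $g_J$ with risk at most $b$ at $p_1,\dots,p_J$. For KL we apply it to the estimators with finite risk at these points. This restriction does not change Bayes risks, as any estimate can be mixed with a small multiple of $(p_1+\dots+p_J)/J$.

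The functions $g_J$ are bounded in $L^1(\rho\otimes\mu)$, where $\rho$ is a probability measure equivalent to $\mu^{\otimes n}$. By Komlós' theorem [12], every $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $g$. Discarding finitely many terms does not change it. Thus, for each $i$, $g$ is an a.e. limit of estimators with risk at most $b$ at $p_i$.

We extend the losses to unnormalized $g$ as the integrals of
$$p\log(p/g)-p+g,\qquad(\sqrt p-\sqrt g)^2,\qquad|p-g|.$$
These integrands are nonnegative and lower semicontinuous. By Fatou's lemma, $g$ has risk at most $b$ at every $p_i$. Every $p\in\mathcal P$ is an a.e. limit of some of the $p_i$, so Fatou's lemma extends this bound to $\mathcal P$.

Finally, let $Z\doteq\int g\,d\mu\le1$, and output $g/Z$, or any density if $Z=0$. This does not increase the KL loss, since $\log Z\le Z-1$. By the triangle inequality, it at most doubles $H$ and the $L^1$ distance. ∎

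## III. Replication Framework

In this section we develop a framework that turns tests into risk bounds. Given a prior $\nu$ with mean $q$, we draw $r$ independent *replicas* $p_1,\dots,p_r$ from $\nu$ and set
$$\bar p_r\,\doteq\,(p_1+\dots+p_r)/r .$$
If $\mathcal P$ is convex, it contains both $q$ and $\bar p_r$. Therefore the test of the candidate $q$ must detect $\bar p_r$ whenever the two are far apart.

### A. Averaging Replicas

The KL divergence cannot be bounded by a multiple of the squared Hellinger distance. On average over a prior, however, it is bounded by a *series* of such distances. Informally, the term with $r$ replicas accounts for likelihood ratios of size $r$.

**Lemma 2.** *For every prior with mean $q$,*
$$\mathbb E\,\mathrm{KL}(\bar p_1\|q)\,\le\,2\sum_{j\ge0}\mathbb E\,H^2(\bar p_{2^j},q).$$

*Proof.* Let $f,g$ be independent copies of $\bar p_r$, so that $h\doteq(f+g)/2$ is distributed as $\bar p_{2r}$. We have the identity
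$$\mathrm{KL}(f\|q)+\mathrm{KL}(g\|q)=2\,\mathrm{KL}(h\|q)+\mathrm{KL}(f\|h)+\mathrm{KL}(g\|h).$$
Each of the last two terms is at most the corresponding $\chi^2$-divergence (cf. [11]), which is
$$\int\frac{(f-g)^2}{2(f+g)}\,d\mu\,\le\,H^2(f,g).$$
Moreover, $\mathbb E\,H^2(f,g)=2\int\mathrm{Var}(\sqrt f)\,d\mu\le2\,\mathbb E\,H^2(f,q)$. Therefore
$$\mathbb E\,\mathrm{KL}(\bar p_r\|q)-\mathbb E\,\mathrm{KL}(\bar p_{2r}\|q)\,\le\,2\,\mathbb E\,H^2(\bar p_r,q).$$
We sum this over $r=2^j$. The remainder satisfies $\mathbb E\,\mathrm{KL}(\bar p_r\|q)\le\mathbb E\,\chi^2(\bar p_1\|q)/r$. It tends to zero, because $\bar p_1/q$ is bounded for a finitely supported prior. ∎

### B. Resampling from the Posterior Mean

Fix a prior, draw $p$ from it, and let $X_1,X_2,\dots$ be i.i.d. with density $p$. Let $\nu_t$ be the posterior given $X_1,\dots,X_t$, let $q_t$ be its mean, and put
$$R_t\,\doteq\,\mathbb E\,\mathrm{KL}(p\|q_t).$$
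This is the Bayes KL risk. It is at most the logarithm of the support size of the prior, hence finite.

From now on the replicas are drawn from $\nu_t$. Let $Q_{r,s}$ be the law, given $\nu_t$, of $s$ i.i.d. observations from $\bar p_r$, with the replicas integrated out. At a typical time $t$, such a sample is hard to tell from one resampled from $q_t$, and it becomes harder as $r$ grows.

**Lemma 3.** *The sequence $R_t$ is nonincreasing. If $t$ is uniform on $\{T,\dots,T+L-1\}$ and independent of the data, then for all integers $r,s\ge1$,*
$$\mathbb E\,\mathrm{KL}\big(Q_{r,s}\,\|\,q_t^{\otimes s}\big)\,\le\,\binom s2\frac{R_T}{rL}.$$

*Proof.* First let $r=1$ and fix $t$. Then $Q_{1,s}$ is the conditional law of $X_{t+1},\dots,X_{t+s}$. By the chain rule, the expected divergence equals
$$\sum_{j=0}^{s-1}\mathbb E\log\frac{q_{t+j}(X_{t+j+1})}{q_t(X_{t+j+1})}\,=\,\sum_{j=0}^{s-1}(R_t-R_{t+j}).$$
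The case $s=2$ shows that $R_t\ge R_{t+1}$. Furthermore,
$$\sum_{t=T}^{T+L-1}(R_t-R_{t+j})\,=\,\sum_{i=0}^{j-1}(R_{T+i}-R_{T+L+i})\,\le\,jR_T .$$
Summing over $j$ and dividing by $L$ proves the claim for $r=1$.

For general $r$, each observation comes from a uniformly chosen replica. Condition on these choices, and let $N_i$ be the number of observations from replica $i$. The conditional law is then the product of the laws $Q_{1,N_i}$, up to the order of the coordinates. By convexity and additivity of KL, the expected divergence is at most
$$\frac{R_T}{L}\,\mathbb E\sum_{i=1}^r\binom{N_i}2\,=\,\frac{R_T}{L}\binom s2\frac1r .\qquad∎$$

### C. Testing the Replicas

A test only provides a statement with constant probability. To bound an expectation, we use tests at all coarser radii as well.

**Lemma 4.** *There is a universal constant $B$ with the following property. Let $\mathcal P$ be convex and testable at rate $\psi$. Let $t$ be as in Lemma 3, with $L\ge m^2R_T$ for some $m>0$. Then, for all $r\ge1$,*
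$$\mathbb E\,\ell(\bar p_r,q_t)\,\le\,B\,\psi(m\sqrt r).$$

*Proof.* For $j\ge0$ let $s_j\doteq2^{-j}m\sqrt r$, and let $E_j$ be the event $\ell(\bar p_r,q_t)>\psi(s_j)$. If $s_j<1$, then $E_j$ is empty.

Otherwise, fix the posterior $\nu_t$. Run the test of $q_t$ on $h_j\doteq25(j+1)$ disjoint batches of size $\lfloor s_j\rfloor$, and take a majority vote. By Hoeffding's inequality, both error probabilities are at most $e^{-h_j/18}\le4^{-j-1}$.

Let $s\doteq h_j\lfloor s_j\rfloor$, and let $\alpha$ and $\beta$ be the rejection probabilities under $q_t^{\otimes s}$ and $Q_{r,s}$. Then $\alpha\le4^{-j-1}$ and $\beta\ge\frac34\mathbb P(E_j\mid\nu_t)$. By data processing, $(\sqrt\beta-\sqrt\alpha)^2\le\mathrm{KL}(Q_{r,s}\|q_t^{\otimes s})$. Hence
$$\tfrac34\,\mathbb P(E_j\mid\nu_t)\,\le\,2\cdot4^{-j-1}+2\,\mathrm{KL}(Q_{r,s}\|q_t^{\otimes s}).$$
This inequality no longer involves the test, so we may take expectations. As $s_j^2R_T/(rL)\le4^{-j}$, Lemma 3 gives $\mathbb P(E_j)\le2h_j^2\,4^{-j}$.

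Considering the largest $j$ for which $E_j$ occurs, we get
$$\ell(\bar p_r,q_t)\,\le\,\psi(s_0)+\sum_{j\ge0}\psi(s_{j+1})\,\mathbb I(E_j),$$
where $\mathbb I$ denotes the indicator. By (2), $\psi(s_{j+1})\le2^{j+1}\psi(s_0)$. The claim follows with $B\doteq1+4\sum_{j\ge0}h_j^2\,2^{-j}<\infty$. ∎

### D. Risk Bounds

Our main result is

**Theorem 1.** *There is a universal constant $A$ such that the following holds for every convex model that is testable at a rate $\psi$ with $\Psi<\infty$. For all $m>0$ and all integers $n\ge A\,m^2\,\Psi(m)$,*
$$\mathcal K(n)\,\le\,A\,\Psi(m)\qquad\text{and}\qquad\mathcal L(n)\,\le\,A\,\psi(m).$$

*Proof.* Fix a prior. We first describe a single stage, which has a starting time $T$ and a scale $m'>0$. Take $L\doteq\max\{1,\lceil m'^2R_T\rceil\}$, and let $t$ be as in Lemma 3. We apply Lemma 2 to $\nu_t$, and then use $H^2\le\ell$, Lemma 4 and (3). This gives
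$$\mathbb E\,R_t\,\le\,2B\sum_{j\ge0}\psi(2^{j/2}m')\,\le\,8B\,\Psi(m').$$
Since $R_t$ is nonincreasing, the end of the stage, $T'\doteq T+L-1$, satisfies
$$T'\le T+m'^2R_T\qquad\text{and}\qquad R_{T'}\le8B\,\Psi(m').\tag{4}$$
By Lemma 4 with $r=1$, some $q_t$ with $t\le T'$ has expected $\ell$-loss at most $B\psi(m')$. So the Bayes $\ell$-risk at time $T'$ is at most $B\psi(m')$.

Now let $m_j\doteq2^{-j}m$, and choose $J\ge1$ with $m_J^2R_0\le1$. We run consecutive stages with scales $m_J,m_{J-1},\dots,m_0$, starting at time zero. The first stage has $L=1$, so it also ends at time zero. By (4) and (2), the stage with scale $m_j$, $j<J$, takes time at most
$$m_j^2\cdot8B\,\Psi(m_{j+1})\,\le\,16B\,2^{-j}\,m^2\,\Psi(m).$$
The total time is at most $32B\,m^2\Psi(m)$, however large $R_0$ is. From then on, the Bayes risks are at most $8B\Psi(m)$ and $B\psi(m)$, respectively. Lemma 1 concludes the proof with $A\doteq32B$. ∎

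For power laws, $\Psi$ and $\psi$ have the same order, and we recover a quadratic law.

**Corollary 1.** *Let $\mathcal P$ be convex, $D\ge1$ and $0<a\le1$. Assume that $Ds^{-a}$ is testable with $s$ observations for all integers $s\ge1$. Then, with $C_a$ depending only on $a$,*
$$\mathcal K(n)+\mathcal L(n)\,\le\,C_a\,D^{2/(2-a)}\,n^{-a/(2-a)}\qquad\text{for all }n\ge1.$$

*Proof.* The model is testable at rate $\psi(s)=2Ds^{-a}$, for which $\Psi=\psi/a$. Apply Theorem 1 with the $m$ that solves $Am^2\Psi(m)=n$. ∎

For $\ell=H^2$, the assumption says that $N(\varepsilon)=(D/\varepsilon^2)^{1/a}$ observations suffice for testing at Hellinger distance $\varepsilon$. The conclusion says that $O_a(\varepsilon^2N(\varepsilon)^2)$ observations give KL risk $\varepsilon^2$. This is the upper bound in (1), for a stronger loss.

For the $L^1$ distance the corresponding bound is $O_a(\varepsilon N(\varepsilon)^2)$, with $N(\varepsilon)=(D/\varepsilon)^{1/a}$. Here the factor $\varepsilon$ cannot be replaced by $\varepsilon^2$. Consider the distributions with mass $1-\varepsilon$ on one letter and mass $\varepsilon$ on $k$ others. At $L^1$ accuracy proportional to $\varepsilon$, testing them takes order $\sqrt k/\varepsilon$ observations and learning them takes order $k/\varepsilon$.

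### E. Learners in Place of Tests

A Hellinger learner yields tests at the same rate, so Theorem 1 converts it to a KL learner at a quadratic cost. Using the replicas directly avoids this cost.

**Theorem 2.** *There is a universal constant $C$ such that, for every convex model and every $n\ge1$,*
$$\mathcal K(2n)\,\le\,C\sum_{j\ge0}\mathcal H(2^jn).$$

*Proof.* We first note that a posterior mean based on $n$ observations, and on any side information, has expected squared Hellinger loss at most $4\mathcal H(n)$. Indeed, by convexity this loss is at most $\mathbb E\,H^2(p,p')$, where $p'$ is an independent posterior draw. By the triangle inequality, the latter is at most four times the average risk of any estimator.

Fix a prior. For a condition $E$ on the values of the densities at a point $x$, write $W(E)\doteq\mathbb E\int p\,\mathbb I(E)\,d\mu$. For a universal $C_0$ and all $z\ge0$,
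$$z\log z-z+1\,\le\,C_0(\sqrt z-1)^2+z\log4\,\sum_{j\ge0}\mathbb I(z\ge64\cdot4^j).$$
With $z=p/q_{2n}$ this gives
$$R_{2n}\,\le\,4C_0\,\mathcal H(2n)+\log4\sum_{r=1,2,4,\dots}W(p\ge64r^2q_{2n}).\tag{5}$$

Fix $r$, and let $G$ be the condition "$p\ge16r\,q_n$ and $p\ge4q_{2n}$". If $p\ge64r^2q_{2n}$, then either $G$ holds or $q_{2n}\le q_n/(4r)$. In the second case $r\,q_{2n}\le(\sqrt{q_n}-\sqrt{q_{2n}})^2$. Since $q_{2n}$ is the conditional mean of $p$,
$$W\big(q_{2n}\le q_n/(4r)\big)\,\le\,\frac{\mathbb E\,H^2(q_{2n},q_n)}r\,\le\,\frac{\mathbb E\,H^2(p,q_n)}r\,\le\,\frac{4\mathcal H(n)}r.\tag{6}$$

To bound $W(G)$, draw $r$ replicas from $\nu_n$ and $rn$ observations from $\bar p_r\in\mathcal P$. Reveal which replica produced each observation. If replica $i$ produced $N_i<n$ observations, supply $n-N_i$ more. Let $q^{(i)}$ be the resulting posterior mean of $p_i$, and let $\bar q$ be the average of these means. By the first paragraph, $\mathbb E\,H^2(\bar p_r,\bar q)\le4\mathcal H(rn)$.

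Given $\nu_n$ and the counts, the pairs $(p_i,q^{(i)})$ are independent, and both coordinates have mean $q_n$. If $N_i\le n$, the pair is distributed as $(p,q_{2n})$. This happens with probability at least $1/2$, as $n$ is a median of $N_i$.

At a point $x$, let $F_i$ be the event that $N_i\le n$, the pair $(p_i,q^{(i)})$ satisfies $G$, $p_i>0$, and
$$\textstyle\sum_{i'\ne i}\big(p_{i'}+q^{(i')}\big)\le p_i/4 .$$
Given $\nu_n$, the counts and a pair satisfying $G$, the left side has mean at most $2rq_n\le p_i/8$. So the last requirement holds with conditional probability at least $1/2$.

The events $F_i$ are disjoint. On $F_i$ we have $\bar p_r\ge p_i/r$ and $\bar q\le p_i/(2r)$, so $(\sqrt{\bar p_r}-\sqrt{\bar q})^2\ge p_i/(12r)$. Summing over $i$ and integrating yields $\mathbb E\,H^2(\bar p_r,\bar q)\ge W(G)/48$. Thus $W(G)\le192\,\mathcal H(rn)$. Together with (5), (6) and Lemma 1, this proves the claim. ∎

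## IV. Extremal Constructions

In this section we give two convex models which show that Theorem 1 is *sharp*. The first concerns the KL risk $\Psi(m)$ and the second the sample size $m^2\Psi(m)$. We take $\ell=H^2$ throughout.

### A. Model I (Tail Based)

The idea of Model I is to let small amounts of mass hide in large alphabets. A test may ignore this mass, but a learner pays the logarithm of the alphabet size for it.

Let $\psi\le1$ be a rate function that tends to zero. Put $k(s)\doteq s^2\psi(s)^2$, which is nondecreasing. Model I is the convex set of distributions $p$ on $\{0,1,2,\dots\}$ with
$$p\big(\{x:x>k(s)\}\big)\,\le\,\psi(s)\qquad\text{for all }s>0 .$$

We use the following result of [13]. For the class of all distributions on $k$ letters, the squared Hellinger radius $C_1\sqrt k/s$ is testable with $s$ observations, where $C_1$ is universal.

**Theorem 3.** *Model I is testable at rate $C\psi$, with $C$ universal. If $\Psi=\infty$, then $\mathcal K(n)=\infty$ for all $n$. Otherwise,*
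$$\mathcal K(n)\ge\Psi(m)/8\qquad\text{whenever}\quad m\psi(m)\ge16\ \text{ and }\ n\le m^2\Psi(m)/512 .$$

*Proof.* If $k(s)<1$, every member has mass at least $1-\psi(s)$ at zero, so $H^2\le2\psi(s)$ throughout the model. If $k(s)\ge1$, then $s\ge1$, and we merge all letters above $k(s)$ into one. This reduces $H^2$ by at most $2\psi(s)$ and leaves at most $3k(s)$ letters. Hence the radius $2\psi(s)+C_1\sqrt{3k(s)}/\lfloor s\rfloor\le C\psi(s)$ is testable.

For the lower bound, fix $m$ with $m\psi(m)\ge16$. Such an $m$ exists if $\Psi=\infty$. Put $w\doteq\psi(m)$ and $w_j\doteq2^{-j}w$ for $j\ge1$. Choose $m=s_1<s_2<\dots$ with $\psi(s_j)=2w_j$. Then $s_j\to\infty$, and splitting the integral at these points gives
$$\Psi(m)\,\le\,\sum_{j\ge1}2w_j\log\frac{s_{j+1}}{m}\,=\,4\sum_{j\ge1}w_j\log\frac{s_j}m .\tag{7}$$

Let $M\doteq\lfloor2nw\rfloor+1$ and $k_j\doteq\lfloor k(s_j)\rfloor\ge k(s_j)/2$. For $j\le J$ and $i\le M$, draw $U_{j,i}$ independently and uniformly from $\{1,\dots,k_j\}$. Let $p$ place an atom of mass $w_j/M$ at each $U_{j,i}$, and the remaining mass at zero.

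This $p$ belongs to the model. Indeed, $U_{j,i}>k(s)$ forces $s_j>s$, hence $2w_j\le\psi(s)$. The masses $w_j$ of all such levels sum to at most $\psi(s)$.

We reveal to the learner the index of the atom behind each observation, which can only decrease the Bayes risk. The Bayes estimate is the posterior mean $q$, and it gives mass at most $w$ to the positive integers. Since $p\log(p/q)-p+q\ge p\,\log_+\!\big(p/(eq)\big)$,
$$\mathrm{KL}(p\|q)\,\ge\,\sum_{j,i}\frac{w_j}M\,\log_+\frac{w_j}{eM\,q(U_{j,i})} .$$

Each atom is unobserved with probability at least $1-nw_j/M\ge1/2$. In that case its location is still uniform given the data, so the conditional mean of $q(U_{j,i})$ is at most $w/k_j$. We apply Jensen's inequality and let $J\to\infty$ to get
$$\mathcal K(n)\,\ge\,\frac12\sum_{j\ge1}w_j\log\frac{2^{-j}k_j}{eM}.$$
Here $2^{-j}k_j\ge2\cdot8^{-j}(s_j/m)^2k(m)$. Using (7), $\sum w_j=w$ and $\sum jw_j=2w$, we obtain
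$$\mathcal K(n)\,\ge\,\frac{\Psi(m)}4-\frac w2\log\frac{32eM}{k(m)}\,\ge\,\frac{\Psi(m)}4-\frac{32n}{m^2}-\frac{16w}{(mw)^2},$$
where the last step uses $\log z\le z/e$ and $M\le2nw+1$. The right side is infinite if $\Psi=\infty$. Otherwise, under the stated conditions, each subtracted term is at most $\Psi(m)/16$. ∎

Consequently, a rate $\psi$ as above guarantees $\mathcal K(n)\to0$ for all convex models testable at rate $O(\psi)$ *if and only if* $\int_1^\infty\psi(s)\,ds/s<\infty$. For rates of order $(\log s)^{-a}$ this means $a>1$.

In the convergent case, let $m_n$ solve $m^2\Psi(m)=n$. By (2), changing $n$ by a constant factor changes $m_n$ and $\Psi(m_n)$ by at most that factor. Thus, once $m_n\psi(m_n)\ge16$, the largest KL risk among these models has the exact order $\Psi(m_n)$.

### B. Model II (Grid Based)

Model II is a binary classification problem in which a small fraction of the observations is very informative. Two such observations already help to check a candidate, but learning needs many of them.

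Let $b\ge v\ge2$ be integers. For a sign matrix $\sigma\in\{\pm1\}^{b\times b}$, an observation from $p_\sigma$ is

- with probability $1-1/v$, a uniform cell $(i,j)$ and a $\pm1$ label with mean $\sigma_{ij}/2$;
- with probability $1/(2v)$, a uniform row index and that entire row of $\sigma$;
- with probability $1/(2v)$, a uniform column index and that entire column of $\sigma$.

The type of the observation is revealed. Model II is the convex hull of all $p_\sigma$.

**Theorem 4.** *Model II is testable at rate*
$$\psi(s)\,=\,\min\Big\{\frac{200\,v}s+\frac2v,\ \frac{24\cdot8^b}s\Big\},$$
*while $\mathcal H(n)\ge1/192$ for all $n\le bv/4$.*

*Proof.* For $p$ in the model, let $f_p$ be the mean of $\sigma$ under the mixing distribution. It is determined by the law of the labelled cells. For matrices we use the inner product $\langle f,g\rangle\doteq b^{-2}\sum_{i,j}f_{ij}g_{ij}$. Given $p$ and $q$, put $g\doteq f_p-f_q$ and $\Delta\doteq\langle g,g\rangle$. The label probabilities lie in $[1/4,3/4]$ and differ by $|g_{ij}|/4$. Therefore
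$$\Delta/48\,\le\,H^2(p,q)\,\le\,\Delta/8+2/v .\tag{8}$$

To test $q$, we map an observation to a matrix $V$ as follows. If the observation is a row, we subtract the same row of $f_q$, multiply by $2vb$, and put zeros in all other rows. Otherwise $V\doteq0$. We define $V'$ in the same way for columns, from an independent observation.

Under $p$, both matrices have mean $g$. Residuals are at most $2$ in absolute value, and a row meets a column in exactly one cell. Hence
$$\mathbb E\langle V,g\rangle^2\le8v\Delta,\qquad\mathbb E\langle V',g\rangle^2\le8v\Delta,\qquad\mathbb E\langle V,V'\rangle^2\le64v^2,$$
where the first two bounds use the Cauchy–Schwarz inequality.

Let $\bar V$ and $\bar V'$ be averages over two disjoint batches of size $N$, and let $Z\doteq\langle\bar V,\bar V'\rangle$. The three terms in
$$Z-\Delta=\langle\bar V-g,g\rangle+\langle g,\bar V'-g\rangle+\langle\bar V-g,\bar V'-g\rangle$$
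are centered and uncorrelated. So $\mathrm{Var}(Z)\le16v\Delta/N+64v^2/N^2$.

We reject if $Z>100v/N$. By Chebyshev's inequality, this separates $\Delta=0$ from $\Delta\ge400v/N$ with both errors below $1/3$. For $s\ge2$, take $N=\lfloor s/2\rfloor\ge s/4$. Then (8) shows that the radius $200v/s+2/v$ is testable. For $s<2$ this radius exceeds $2$.

The alphabet has $k=2b^2+2b\,2^b\le8^b$ letters. The empirical distribution $\hat p$ of $N$ observations satisfies $\mathbb E\,H^2(\hat p,p)\le\mathbb E\,\chi^2(\hat p\|p)\le k/N$. By Markov's inequality and the triangle inequality, rejecting when $H^2(\hat p,q)>3k/N$ tests the radius $12k/N$. With $N=\lfloor s\rfloor$ this gives the second term of $\psi$, which exceeds $2$ if $s<1$.

For the lower bound, draw $\sigma$ uniformly. One observation involves a given entry with probability at most $1/b^2+1/(vb)\le2/(vb)$. After $n\le bv/4$ observations, each entry is therefore untouched with probability at least $1/2$. Untouched entries are uniform under the posterior, so two independent posterior draws have $\mathbb E\,\Delta\ge1$. By (8), their expected squared Hellinger distance is at least $1/48$. By the triangle inequality, it is at most four times the average risk of any estimator. ∎

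Theorem 4 *refutes* (1) at a single accuracy. Given $\varepsilon\in(0,1)$, take $v=\lceil4/\varepsilon^2\rceil$. Then $100v^2=O(\varepsilon^{-4})$ observations suffice for testing at Hellinger distance $\varepsilon$, whatever $b$ is. Learning to a fixed constant accuracy needs more than $bv/4$ observations. Hence *no function* of $\varepsilon$ and $n_{\rm gof}(\varepsilon)$ bounds the cost of learning convex models. As $H^2\le\|\cdot\|_1\le2H$, the same holds in total variation.

The model also attains the sample size of Theorem 1. Splitting the integral at $v\,8^b$ gives $\Psi(v)\le220\,b/v$. For $m=\lambda v$ with $\lambda\ge1$, Theorem 1 yields
$$\mathcal H(n)\le A\,(200/\lambda+2/v)\qquad\text{for }n\ge220A\lambda^2\,bv .$$
This is below $1/192$ once $\lambda$ and $v$ exceed universal constants. So the order $m^2\Psi(m)$ is needed even for the Hellinger risk, and it cannot be replaced by $m^2\psi(m)$.

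## V. Examples

For all distributions on $k$ letters, Corollary 1 and the test of [13] give $\mathcal K(n)=O(k/n)$. This is the classical order. No factor $\log k$ appears, although the KL radius of the model is $\log k$.

For $\beta$-Hölder densities on $[0,1]^d$ with $\beta\le1$ and no positive lower bound, the squared Hellinger testing rate is $s^{-2\beta/(2\beta+d)}$ [3, Theorem 4]. Corollary 1 turns it into the KL bound $O(n^{-\beta/(\beta+d)})$.

Read backwards, the corollary gives lower bounds for testing. Gaussian location mixtures on $\mathbb R^d$ whose mixing law has a bounded $\kappa$-th moment form a convex model. Their squared Hellinger risk is at least $n^{-\kappa/(\kappa+d)}$, up to logarithms [14]. Hence they are not testable at any rate $O(s^{-a})$ with $a>2\kappa/(2\kappa+d)$.

Finally, a known input distribution and a convex family of conditional label distributions define a convex model, whose KL risk is the excess log-loss. Theorems 1 and 2 apply to it even if the label probabilities reach zero or the label space is infinite.

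## VI. Conclusions

In this paper we determined what the testing rate of a *convex* class of densities guarantees about learning it, with no bound on likelihood ratios. The main idea was to write the Bayes KL risk as a series over averages of posterior *replicas*, and to bound each term by a test at the matching sample size.

The resulting law depends on the integral $\Psi$. It is sharp for the KL risk, and its sample size cannot be improved in general for the Hellinger risk. It reduces to the quadratic law for polynomial rates, whereas no law at a single accuracy exists.

Two questions remain open. Our estimators come from a minimax argument, so we make no claim about computational efficiency. Also, if $\Psi$ diverges, log-loss learning can be impossible, but our results do not determine the best Hellinger guarantee in that case.
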